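# THE PLAUSIBLE LIPSCHITZ CONSTANT: EXACT ORDER OF UNDERESTIMATION AND A SHARP EXPLORATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The plausible Lipschitz constant is a lower confidence bound on the Lipschitz constant of a simulation's mean response. Keslin, Apley, and Nelson showed that its shortfall below the true constant vanishes when the design points are i.i.d. with full support. We study the same estimator, assuming normal outputs, at least four replications per point, and standard errors within a bounded ratio of one another. For every fixed design in any metric space, and every Lipschitz mean, we determine the expected shortfall up to constant factors. This gives a necessary and sufficient condition for it to vanish. For sequential designs of size $k$ in a bounded subset of $\mathbb R^q$, with bounded standard errors, the shortfall vanishes if the number of points in each ball grows faster than $\sqrt k$ for $q=1$, $\sqrt{k\log k}$ for $q=2$, and $k^{1-1/q}$ for $q\ge3$. None of these thresholds can be lowered.

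## 1 INTRODUCTION

A simulation experiment can visit only a few of the systems in a large decision space $\mathscr X$. If the mean performance $\mu$ is Lipschitz continuous, those few carry information about the others, and plausible inference uses it to screen out systems that were never run. The Lipschitz constant $\lambda^\star$ is seldom available. Keslin et al. (2024) therefore replace it by $\hat\lambda$, the smallest constant compatible with the outputs.

The dangerous error for screening is underestimation, which we measure by the *shortfall*
$$\hat\varepsilon=(\lambda^\star-\hat\lambda)_+ .$$
Theorem 2 of Keslin et al. (2024) states that $\hat\varepsilon\to0$ in probability when the $k$ design points are drawn independently from a distribution with full support on a compact space. Throughout, *consistent* refers to this one-sided property. Their theorem gives no rate and does not cover the sequential designs with which the estimator is used. They also point out that their design assumption is not necessary.

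We strengthen that theorem in two ways. Both assume normal outputs, at least four replications per point, and comparable standard errors, as its hypotheses already imply.

First, we find the order of the shortfall in each problem with a fixed design. Theorem 1 shows that $\mathbb E\hat\varepsilon$ lies within constant factors of a deterministic number $\varepsilon_k$, which balances the evidence for a steep slope against the ability of Lipschitz functions to fit noise. The factors do not depend on $k$, $\mu$, the metric space or the locations of the points. An exact criterion for consistency follows.

Second, we determine how much a sequential design in $\mathbb R^q$ must explore to guarantee consistency. For $k\ge 2$ let
$$r_q(k)=\begin{cases}\sqrt k,&q=1,\\ \sqrt{k\log k},&q=2,\\ k^{1-1/q},&q\ge3.\end{cases}$$
On a bounded domain, with bounded standard errors, it is enough that the number of points in every ball grows faster than $r_q(k)$, however the points are chosen (Theorem 2). A vanishing fraction of exploratory points therefore suffices. On the unit cube, with standard errors of constant order, the same condition is necessary for consistency at all Lipschitz means whenever a nonadaptive design draws a fixed fraction of its points uniformly from a subcube (Theorem 3).

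Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat fixed and sequential designs. Section 6 computes the exact rate for smooth means with one nondegenerate steepest point.

## 2 LITERATURE REVIEW

Plausible inference originates with Plumlee and Nelson (2018) and was developed by Eckman et al. (2022); Zhao et al. (2025) give a tutorial. Keslin et al. (2024) introduced $\hat\lambda$, proved that it is a lower confidence bound, and sketched the proof of consistency. Keslin (2026) elaborates that argument, which rests on a uniform law of large numbers, again for i.i.d. designs and without a rate. These two papers are the closest to this one.

Bounding a functional from below by minimizing it over a confidence set goes back at least to Donoho (1988). Wood and Zhang (1996) estimate Lipschitz constants from noiseless data. Huang et al. (2023) obtain sample complexity bounds with noise, using a different estimator built from local linear regressions. Our lower bounds concern $\hat\lambda$ itself and are not minimax bounds over all estimators.

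Several ideas are borrowed. Chatterjee (2014) described the error of constrained least squares in each instance through a deterministic quantity, and Theorem 1 is in that spirit. Our measure of overfitting is a weighted form of the offset Rademacher complexity of Liang et al. (2015). The superadditivity step in Lemma 4 is a lattice argument of the kind studied by Topkis (1978). The sequence $r_q$ is the rate of optimal matching, whose planar case is due to Ajtai et al. (1984). We obtain it for sequential designs by applying the Fourier argument of Bobkov and Ledoux (2021) to martingales.

## 3 PROBLEM OVERVIEW

Let $(\mathscr X,s)$ be a metric space, and let $M_\lambda$ be the set of functions on it with Lipschitz constant at most $\lambda$. The mean $\mu$ has smallest Lipschitz constant $\lambda^\star\in(0,\infty)$. At design point $x_i$, $i=1,\dots,k$, we take $n_i$ replications, with sample mean $\bar Y_i$ and sample standard deviation $\hat\sigma_i$. Write $\mu_i=\mu(x_i)$ and $s_{ij}=s(x_i,x_j)$.

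A design is *fixed* if the pairs $(x_i,n_i)$ are nonrandom. It is *sequential* if each pair may depend on earlier outputs and on independent randomization. This includes fixed and batch-sequential designs. A different design may be used for each $k$.

Fix $\beta\in(0,1)$. Let $D$ be the $1-\beta$ quantile of the sum of the absolute values of $k$ independent $t$ variables with $n_i-1$ degrees of freedom, evaluated at the realized $n_i$. The estimator is
$$\hat\lambda=\inf\{\lambda\ge0:\ d(\phi)\le D\text{ for some }\phi\in M_\lambda\},\qquad d(\phi)=\sum_{i=1}^k\frac{\sqrt{n_i}\,|\phi(x_i)-\bar Y_i|}{\hat\sigma_i}.$$
This is a linear program. When it is feasible, $\hat\phi$ denotes a measurably chosen optimizer.

**Assumption 1** Given the past and $(x_i,n_i)$, the replications at $x_i$ are i.i.d. $N(\mu(x_i),\sigma^2(x_i))$, and $n_i\ge4$. There are nonrandom $w>0$ and $R\ge1$ such that
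$$w\le \sqrt{n_i}/\sigma(x_i)\le Rw\quad\text{for all } i.$$
The number $w$ may vary with $k$, but $R$ does not.

Put $\rho_i=\sqrt{n_i}/(w\sigma(x_i))\in[1,R]$, and define
$$Z_i=w\rho_i(\bar Y_i-\mu_i),\qquad \xi_i=\operatorname{sign}Z_i,\qquad A_i=\sigma(x_i)/\hat\sigma_i .$$
Given the past and $(x_i,n_i)$, the variable $Z_i$ is standard normal and independent of $A_i$. Under the same conditioning, chi-squared moments give
$$\mathbb EA_i\ge1,\qquad \mathbb EA_i^2\le3,\qquad \mathbb EA_i^{-4}\le2. \tag{1}$$
We represent a function $\phi$ by the vector with entries $u_i=w(\phi(x_i)-\mu_i)$. Then $d(\phi)-d(\mu)$ equals
$$\ell(u)=\sum_iA_i\big(|Z_i-\rho_iu_i|-|Z_i|\big)=-\sum_iA_i\rho_i\xi_iu_i+2\sum_iA_i(\rho_i\xi_iu_i-|Z_i|)_+ . \tag{2}$$
The function $\ell$ is convex and $\ell(0)=0$. The constraint $d(\phi)\le D$ reads $\ell(u)\le\Delta$, where $\Delta=D-d(\mu)$.

For standard normal $Z$, let
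$$\psi(t)=\mathbb E(|Z-t|-|Z|)=\mathbb E(|t|-|Z|)_+=\int_0^{|t|}\mathbb P(|Z|\le y)\,dy .$$
Then $\psi(t)\le\min(t^2/2,|t|)$ for all $t$, and $\psi(t)\ge t^2/3$ for $|t|\le1$.

We use the following known facts.

**(F1)** *Contraction* (Meir and Zhang 2003). Let $v$ range over a bounded subset of $\mathbb R^k$, let $F$ be bounded, and let the $\xi_i$ be independent uniform signs. If $f_i$ is $b_i$-Lipschitz, then
$$\mathbb E\sup_v\Big[\sum_i\xi_if_i(v_i)+F(v)\Big]\le\mathbb E\sup_v\Big[\sum_i\xi_ib_iv_i+F(v)\Big].$$
Combined with symmetrization, this gives, for independent integrable random $b_i$-Lipschitz functions $f_i$,
$$\mathbb E\sup_v\Big[\sum_i\big(\mathbb Ef_i(v_i)-f_i(v_i)\big)+F(v)\Big]\le\mathbb E\sup_v\Big[2\sum_i\xi_ib_iv_i+F(v)\Big].$$

**(F2)** *Efron–Stein inequality* (Boucheron et al. 2013). The variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling each variable. In particular, $\operatorname{Var}\sup_v\sum_if_i(v)\le2\sum_i\mathbb E\sup_v f_i(v)^2$ for independent random functions $f_i$.

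**(F3)** A sum of $k$ independent real variables with densities at most 1 has density at most $\sqrt{e/k}$ (Bobkov and Chistyakov 2014, Theorem 1).

**(F4)** For $q\ge2$ and $N\ge2$ i.i.d. uniform points $X_i$ in $[0,1]^q$, we have $\mathbb E\sup_{f\in M_1}\sum_i(f(X_i)-\int f)\ge c_q\,r_q(N)$ with $c_q>0$ (Ajtai et al. 1984; Bobkov and Ledoux 2021).

We also extend Lipschitz functions from subsets without increasing the Lipschitz constant (McShane 1934). Truncation then preserves any uniform bound. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1** Under Assumption 1, $\mathbb E\Delta^2\le Ck$ for every sequential design, and $\mathbb P(\Delta\ge c\sqrt k)\ge3(1-\beta)/4$ for every fixed design. The constants depend only on $\beta$.

*Proof.* We have $d(\mu)=\sum_iA_i|Z_i|$. Let $m$ be the sum of the conditional means of these terms. Then $d(\mu)-m$ is a martingale sum with second moment at most $3k$. Chebyshev's inequality, applied to the distribution that defines $D$, gives $(D-m)^2\le3k/\min(\beta,1-\beta)$. This proves the first claim.

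For a fixed design, $\mathbb P(\Delta\ge0)=1-\beta$. The absolute value of a $t$ variable has density below 1, so (F3) proves the second claim. ∎

## 4 ESTIMATION OF $\lambda^\star$

In this section the design is fixed, Assumption 1 holds, and constants depend only on $\beta$ and $R$.

Two quantities govern the shortfall. Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. This function is convex and satisfies $H(2t)\le4H(t)$. The *signal* is the cost of lowering the Lipschitz constant by $\varepsilon$:
$$S(\varepsilon)=\min_{\phi\in M_{\lambda^\star-\varepsilon}}\sum_iH\big(w(\phi(x_i)-\mu_i)\big),\qquad0\le\varepsilon\le\lambda^\star .$$

The vectors that represent $M_{\lambda^\star}$ form the polyhedron
$$K=\{u:\ u_i-u_j\le c_{ij}\text{ for all }i,j\},\qquad c_{ij}=w(\lambda^\star s_{ij}-\mu_i+\mu_j)\ge0.$$
Its capacity to fit noise is
$$\Gamma=\mathbb E\max_{v\in K\cap[-1,1]^k}\sum_iA_i(\xi_iv_i-v_i^2).$$
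Set
$$\Lambda=\sqrt k+\Gamma,\qquad\varepsilon_k=\sup\{\varepsilon\in[0,\lambda^\star]:S(\varepsilon)\le\Lambda\}.$$

The signal is nondecreasing. Replacing $\phi$ by $(1-t)\mu+t\phi$ shows that $S(t\varepsilon)\le tS(\varepsilon)$ for $t\in[0,1]$. Hence $\varepsilon_k>0$ and
$$S(\varepsilon)\ge(\varepsilon/\varepsilon_k)\Lambda\quad\text{for }\varepsilon_k<\varepsilon\le\lambda^\star. \tag{3}$$

**Theorem 1** Under Assumption 1, for every fixed design in any metric space,
$$\mathbb P(\hat\varepsilon\ge c\,\varepsilon_k)\ge\frac{1-\beta}4,\qquad\mathbb P(\hat\varepsilon\ge t\,\varepsilon_k)\le Ct^{-4/3}\quad(t>1).$$
Consequently
$$c\,\varepsilon_k\le\mathbb E\hat\varepsilon\le C\varepsilon_k .$$
The constants depend only on $\beta$ and $R$.

The proof uses three lemmas. The first expresses the signal in terms of pairs of points.

**Lemma 2** If $y_i\ge0$ and $y_i+y_j\ge w\big(\mu_i-\mu_j-(\lambda^\star-\varepsilon)s_{ij}\big)$ for all $i,j$, then $S(\varepsilon)\le\sum_iH(y_i)$.

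*Proof.* The function $\phi(x)=\min_j\{\mu_j+y_j/w+(\lambda^\star-\varepsilon)s(x,x_j)\}$ belongs to $M_{\lambda^\star-\varepsilon}$. Taking $j=i$ gives $\phi(x_i)\le\mu_i+y_i/w$, and the hypothesis gives $\phi(x_i)\ge\mu_i-y_i/w$. ∎

The second shows that fitting noise lowers the discrepancy by at least order $\Gamma$.

**Lemma 3** Let $G=\max_{v\in K\cap[-1,1]^k}(-\ell(v))$. Then $G\ge0$, $\mathbb EG\ge\Gamma/R^2$ and $\operatorname{Var}G\le6R^2k$. This holds with any closed convex set containing 0 in place of $K$, if $\Gamma$ is defined from that set.

*Proof.* Taking $v=0$ gives $G\ge0$, and (F2) bounds the variance. Average (2) over the $|Z_i|$ and use $2\psi(\rho_iv_i)\le R^2v_i^2$. Jensen's inequality and then (F1) give
$$\mathbb EG\ge\mathbb E\max_v\sum_iA_i(\rho_i\xi_iv_i-R^2v_i^2)\ge\mathbb E\max_v\sum_iA_i(\xi_iv_i-R^2v_i^2).$$
Restricting to $v=v'/R^2$ with $v'\in K\cap[-1,1]^k$ bounds this below by $\Gamma/R^2$. ∎

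The third is a converse that holds on all of the unbounded set $K$.

**Lemma 4** There is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le C\Lambda^2$ such that
$$\ell(u)\ge\tfrac18\sum_iA_iH(u_i)-\Xi\quad\text{for all }u\in K.$$

*Proof.* The set $K$ is closed under coordinatewise maxima. It is also closed under applying one nondecreasing 1-Lipschitz map $g$ to every coordinate, because $g(u_i)-g(u_j)\le(u_i-u_j)_+\le c_{ij}$.

Both $\ell(u)$ and $\sum_iA_iH(u_i)$ split into contributions from $\max(u,0)$ and $\min(u,0)$. Replacing $(K,Z)$ by $(-K,-Z)$ preserves the form of $K$ and the value of $\Gamma$. It therefore suffices to treat $u\ge0$, and to add the two resulting variables $\Xi$.

Let $K_+=K\cap[0,1]^k$. For $a\ge b>0$, the substitution $v'=(b/a)v$ gives
$$\mathbb E\max_{v\in K_+}\sum_iA_i(a\xi_iv_i-bv_i^2)\le(a^2/b)\Gamma. \tag{4}$$
Cut $u$ into slices $v^{(j)}=\min((u-j)_+,1)\in K_+$, for $j\ge0$.

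*The bottom slice.* Put $\Xi_0=\max_{v\in K_+}[\frac16\sum_iA_iv_i^2-\ell(v)]$. Given the $A_i$, the $i$th term of $\ell(v)$ is $RA_i$-Lipschitz and has mean $A_i\psi(\rho_iv_i)\ge A_iv_i^2/3$. By (F1) and (4), $\mathbb E\Xi_0\le24R^2\Gamma$. By (F2), $\mathbb E\Xi_0^2\le C\Lambda^2$.

*The higher slices.* For $J\subset\{1,\dots,k\}$, define
$$f(J)=\max_{v\in K_+}\sum_iA_i\rho_i\big(2\cdot1\{i\in J\}-\tfrac34\big)v_i\ \ge0.$$
Let $J_j=\{i:Z_i>j\}$. For $j\ge1$, the slope of the $i$th term of $\ell$ on $(j,j+1)$ is at least $A_i\rho_i(1-2\cdot1\{i\in J_j\})$. Therefore
$$\ell(u)\ge\tfrac16\sum_iA_i\min(u_i,1)^2+\tfrac14\sum_iA_i(u_i-1)_+-\Xi_0-\sum_{j\ge1}f(J_j).$$
Since $H(u_i)=\min(u_i,1)^2+2(u_i-1)_+$, it remains to bound the last sum in $L^2$.

The set function $f$ is nondecreasing. It is also superadditive on disjoint sets $J$ and $J'$. Indeed, if $v$ and $v'$ are their maximizers, then $\max(v,v')$ lies in $K_+$, dominates both vectors, and is at most $v+v'$.

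Let $U_1,\dots,U_k$ be uniform on $[0,1]$, independent of each other and of everything else. Put $J^*=\{i:U_i\le1/4\}$. Write
$$2\cdot1\{i\in J^*\}-\tfrac34=2\big(1\{i\in J^*\}-\tfrac14\big)-\tfrac14$$
and note that $\rho_iv_i\ge v_i^2$ on $K_+$. Then (F1) and (4) give $\mathbb Ef(J^*)\le64R^2\Gamma$, and (F2) gives $\mathbb Ef(J^*)^2\le C\Lambda^2$.

Let $p_j=\mathbb P(Z>j)$, which is below $1/4$ for $j\ge1$. The sets $\{i:(a-1)p_j<U_i\le ap_j\}$, for integers $1\le a\le1/(4p_j)$, are disjoint subsets of $J^*$. There are at least $1/(8p_j)$ of them. Jointly with the $A_i$, each has the same law as $J_j$. By superadditivity and $f\ge0$, the sum of their squared $f$-values is at most $f(J^*)^2$. Hence
$$\mathbb Ef(J_j)^2\le8p_j\,\mathbb Ef(J^*)^2 .$$
Since $\sum_j\sqrt{p_j}<\infty$, Minkowski's inequality completes the proof. ∎

*Proof of Theorem 1.* *Upper bound.* Fix $\varepsilon\in(0,\lambda^\star]$, and suppose that $\mathcal E=\{\hat\varepsilon\ge\varepsilon\}$ has probability $p>0$. On $\mathcal E$ we have $\hat\phi\in M_{\lambda^\star-\varepsilon}$. Its vector $\hat u$ therefore lies in $K$ and satisfies
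$$|\hat u_i|+|\hat u_j|\ge w\big(\mu_i-\mu_j-(\lambda^\star-\varepsilon)s_{ij}\big). \tag{5}$$
Because $\ell(\hat u)\le\Delta$, Lemmas 1 and 4 give
$$\sum_iA_iH(\hat u_i)\le W:=8(|\Delta|+\Xi)\ \text{ on }\mathcal E,\qquad\mathbb EW^2\le C\Lambda^2.$$

We remove the random weights by averaging. Let $a=(p/8)^{1/4}$, so that $\mathbb P(A_i<a)\le p/4$ by (1). Define
$$y_i=2\,\mathbb E\big[\,|\hat u_i|\,1\{A_i\ge a\}\mid\mathcal E\big].$$
For every pair, $\mathbb P(A_i\ge a,\ A_j\ge a\mid\mathcal E)\ge1/2$. By (5), the $y_i$ satisfy the hypothesis of Lemma 2. The Jensen and Cauchy–Schwarz inequalities now give
$$S(\varepsilon)\le4\,\mathbb E\Big[\sum_iH(\hat u_i)1\{A_i\ge a\}\Bigm|\mathcal E\Big]\le\frac4a\,\mathbb E[W\mid\mathcal E]\le Cp^{-3/4}\Lambda .$$
If $t>1$ and $\varepsilon=t\varepsilon_k\le\lambda^\star$, then (3) yields $p\le Ct^{-4/3}$. If $t\varepsilon_k>\lambda^\star$, the probability is zero.

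*Lower bound.* Let $u^0$ represent a minimizer in $S(\varepsilon_k/2)$, so that $\sum_iH(u_i^0)\le\Lambda$. Consider the two sums on the right of (2) at $u^0$. The second has mean $\sum_i\mathbb EA_i\,\psi(\rho_iu^0_i)\le C\Lambda$. In the first, the terms with $|u_i^0|\le1$ have total variance at most $C\Lambda$, and the other terms have total absolute mean at most $C\Lambda$. As $\Lambda\ge1$, we obtain $\mathbb E|\ell(u^0)|\le C\Lambda$.

By Lemmas 1 and 3 and the Chebyshev and Markov inequalities, there are constants for which
$$\Delta\ge c_1\sqrt k,\qquad G\ge\Gamma/R^2-C_1\sqrt k,\qquad\ell(u^0)\le C_2\Lambda$$
hold together with probability at least $(1-\beta)/4$. Put $\kappa=\min(1/2,c_1/(2C_1))$. On this event,
$$\Delta+G/2\ge\Delta+\kappa G\ge c_2\Lambda .$$
Let $v$ attain $G$, and put $t=\min(1/2,c_2/C_2)$. By convexity,
$$\ell\big((1-t)v+tu^0\big)\le-G/2+c_2\Lambda\le\Delta .$$
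The vector on the left represents a function in $M_{\lambda^\star-t\varepsilon_k/2}$, so $\hat\varepsilon\ge t\varepsilon_k/2$.

The bounds on $\mathbb E\hat\varepsilon$ follow from the two probability bounds. ∎

**Corollary 1** Under Assumption 1, for a given $\mu$ and a sequence of fixed designs, $\hat\lambda$ is consistent if and only if
$$\frac{S(\varepsilon)}{\sqrt k+\Gamma}\to\infty\quad\text{for every }\varepsilon\in(0,\lambda^\star].$$

*Proof.* Since $\hat\varepsilon\le\lambda^\star$, consistency is equivalent to $\mathbb E\hat\varepsilon\to0$, and hence to $\varepsilon_k\to0$. The displayed condition implies $\varepsilon_k\to0$ because $S$ is nondecreasing. The converse follows from (3). ∎

## 5 SEQUENTIAL DESIGN

Let $N_k(B)$ count the design points in $B$, with multiplicity. A *ball* is an open ball of $(\mathscr X,s)$ with positive radius.

### 5.1 Sufficient Exploration

**Assumption 2** The space $\mathscr X$ is totally bounded, and $w\ge w_0>0$ for all $k$.

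If $\mathscr X\subset\mathbb R^q$ with the Euclidean metric, put $r(k)=r_q(k)$. Otherwise, let $\mathcal N(h)$ be the smallest number of Borel cells of diameter at most $h$ that partition $\mathscr X$, and put
$$r(k)=\inf_{0<h\le1}\big\{hk+\sqrt{k\mathcal N(h)}+\mathcal N(h)\big\}.$$
In both cases $r(k)=o(k)$. We measure the signal of the realized design by
$$S_2(\varepsilon)=\min_{\phi\in M_{\lambda^\star-\varepsilon}}\sum_i(\phi(x_i)-\mu_i)^2 .$$

**Theorem 2** Under Assumptions 1–2, every sequential design satisfies
$$\mathbb E\,S_2(\hat\varepsilon)\le C\,r(k),$$
where $C$ depends only on $(\mathscr X,s)$, $\lambda^\star$, $w_0$, $R$ and $\beta$. In particular, $\hat\lambda$ is consistent if
$$N_k(B)/r(k)\to\infty\ \text{ in probability, for every ball }B. \tag{6}$$

*Proof.* *Step 1: reduction to a bounded class.* Let $L$ be the diameter of $\mathscr X$. Put $b=\lambda^\star\max(2,3L)$ and $\mathcal F=\{g\in M_b:|g|\le b\}$. We write $g_i=g(x_i)$, and identify $g$ with this vector inside $\ell$. We claim that on $\{\hat\varepsilon>0\}$ some $g\in\mathcal F$ satisfies
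$$\ell(wg)\le|\Delta|,\qquad\sum_ig_i^2\ge S_2(\hat\varepsilon). \tag{7}$$
The function $g=\hat\phi-\mu$ is $2\lambda^\star$-Lipschitz, and it works if $\sup|g|\le3\lambda^\star L$. Otherwise, scale it down until $\sup|g|=3\lambda^\star L$. Convexity preserves the first inequality in (7). After scaling, $|g|\ge\lambda^\star L$ everywhere, while a constant $\phi$ shows that $S_2(\hat\varepsilon)\le k(\lambda^\star L)^2$. This proves the claim.

Define
$$U=\sup_{g\in\mathcal F}\sum_i\zeta_ig_i,\qquad\zeta_i=A_i\rho_i\xi_i,\qquad P(g)=\sum_i1\{A_i\ge\tfrac12\}\Big(\xi_ig_i-\frac{|Z_i|}{w_0}\Big)_+ .$$
By (2), the function in (7) satisfies
$$P(g)\le U+|\Delta|/w_0. \tag{8}$$

*Step 2: the linear term.* The $\zeta_i$ are martingale differences with conditional second moments at most $3R^2$, and the $x_i$ are predictable. Thus
$$\mathbb E\Big|\sum_i\zeta_i\chi(x_i)\Big|^2\le3R^2k \tag{9}$$
for any nonrandom measurable $\chi$ with $|\chi|\le1$.

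In a general space, approximate $g$ by a constant on each cell. The second moments of the sums of $\zeta_i$ over the cells add up to at most $3R^2k$. The Cauchy–Schwarz inequality gives $\mathbb EU\le C(hk+\sqrt{k\mathcal N(h)})$.

In the Euclidean case, rescale so that $\mathscr X\subset[0,1]^q$, and extend each $g$ to the torus $\mathbb R^q/2\pi\mathbb Z^q$. By Parseval's identity, its Fourier coefficients satisfy $\sum_m(1+|m|^2)|a_m|^2\le C$. Convolution with a Gaussian of covariance $h^2I$ changes $g$ by at most $Ch$ and multiplies $a_m$ by $e^{-h^2|m|^2/2}$. The Cauchy–Schwarz inequality and (9), applied to each character, give
$$\mathbb EU\le Chk+C\Big(k\sum_{m\in\mathbb Z^q}\frac{e^{-h^2|m|^2}}{1+|m|^2}\Big)^{1/2}.$$
Take $h=k^{-1/q}$. The series is $O(1)$ for $q=1$, $O(\log k)$ for $q=2$, and $O(k^{1-2/q})$ for $q\ge3$. In all cases,
$$\mathbb EU\le Cr(k). \tag{10}$$

*Step 3: the nonnegative term.* Choose a new $h\in(0,1]$, and partition $\mathscr X$ into $\mathcal N(h)$ cells of diameter at most $h$. For a sign $\omega$ and a level $t\in\{b,b/2,b/4,\dots\}$, let
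$$I_i=1\{\xi_i=\omega,\ A_i\ge1/2,\ |Z_i|\le w_0t/2\}.$$
By (1), its conditional mean is at least $c_0t$, with $c_0>0$ independent of $t$. Hence the conditional mean of $\exp(c_0t/2-I_i)$ is at most 1. For a cell $\mathcal C$, put
$$V_{\mathcal C,\omega,t}=\Big(\sum_{i:\,x_i\in\mathcal C}(c_0t/2-I_i)\Big)_+ .$$
Iterated conditioning and $y_+\le e^y$ give $\mathbb EV_{\mathcal C,\omega,t}\le1$. Therefore $V=\sum_{\mathcal C,\omega,t}tV_{\mathcal C,\omega,t}$ has mean at most $4b\mathcal N(h)$.

Take any $g\in\mathcal F$ and a cell $\mathcal C$ containing $N$ design points. Let $m=\inf_{\mathcal C}|g|$. If $m\le bh$, then $\sum_{x_i\in\mathcal C}g_i^2\le4b^2h^2N$. If $m>bh$, then $g$ has a constant sign $\omega$ on $\mathcal C$, and $\sum_{x_i\in\mathcal C}g_i^2\le4m^2N$. In that case choose the level $t\in(m/2,m]$. The cell contributes to $P(g)$ at least
$$\frac t2\sum_{x_i\in\mathcal C}I_i\ge\frac{c_0m^2N}{16}-tV_{\mathcal C,\omega,t}.$$
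Summing over cells gives
$$P(g)\ge\frac{c_0}{64}\Big(\sum_ig_i^2-4b^2h^2k\Big)-V .$$

Combine this with (7), (8), (10) and Lemma 1. Since $S_2(0)=0$,
$$\mathbb ES_2(\hat\varepsilon)\le C\big(r(k)+h^2k+\mathcal N(h)\big).$$
In a general space, the infimum over $h$ is at most $Cr(k)$. In $\mathbb R^q$ we have $\mathcal N(h)\le Ch^{-q}$. Taking $h=k^{-1/(q+2)}$ makes the last two terms $O(k^{q/(q+2)})$, which is $O(r_q(k))$ for every $q$.

*Step 4: consistency.* Fix $\varepsilon\in(0,\lambda^\star]$, and choose $x,x'$ with
$$4\gamma:=\mu(x)-\mu(x')-(\lambda^\star-\varepsilon)s(x,x')>0.$$
Every $\phi\in M_{\lambda^\star-\varepsilon}$ has $|\phi-\mu|\ge2\gamma$ at one of these points. Hence $|\phi-\mu|\ge\gamma$ throughout one of the balls $B,B'$ of radius $\gamma/(2\lambda^\star)$ around them. On $\{\hat\varepsilon\ge\varepsilon\}$ it follows that
$$S_2(\hat\varepsilon)\ge\gamma^2\min(N_k(B),N_k(B')).$$
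The left side is $O_p(r(k))$, so (6) forces $\mathbb P(\hat\varepsilon\ge\varepsilon)\to0$. ∎

**Remark:** Theorem 2 contains the consistency theorem of Keslin et al. (2024). Their bounds on the variances and replication counts imply Assumptions 1–2 conditionally on the design. An i.i.d. design with full support almost surely puts a positive limiting fraction of its points in every ball, which gives (6).

More generally, suppose that $m_k$ prespecified steps among the first $k$ draw their points independently from a fixed distribution with full support, and that $m_k/r(k)\to\infty$. Then (6) holds whatever acquisition function chooses the other points.

### 5.2 Necessary Exploration

Condition (6) cannot be weakened for designs that concentrate much of their effort in one region. Fitting the noise in that region lowers the discrepancy enough to conceal a steep slope elsewhere.

**Assumption 3** The space is $[0,1]^q$ with the Euclidean metric, and $w$ does not depend on $k$. The design is drawn before any simulation, from a law that does not depend on $\mu$. For a fixed $\theta\in(0,1]$, its first $\lceil\theta k\rceil$ points are i.i.d. uniform on a fixed cube $Q\subset[0,1]^q$. The other points are arbitrary.

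**Theorem 3** Under Assumptions 1 and 3, $\hat\lambda$ is consistent for every Lipschitz $\mu$ if and only if $N_k(B)/r_q(k)\to\infty$ in probability for every ball $B$.

Moreover, suppose that $q\ge2$ and that $N_k(B)\le a\,r_q(k)$ for some ball $B$, some constant $a$ and all $k$. Then for each $\delta\in(0,1)$ there is a $\mu$ with $\lambda^\star=1$ for which $\mathbb P(\hat\lambda\le\delta)\to1$.

We first bound $\Gamma$ from below.

**Lemma 5** Let $q\ge2$, let Assumptions 1 and 3 hold, and fix a cube $Q'\subset Q$ and $\delta>0$. Suppose that a closed convex set $K$ contains $(wf(x_i))_i$ for every $f\in M_\delta$ vanishing outside $Q'$. Define $\Gamma$ from $K$, conditionally on the design. Then there is $c>0$, independent of $k$, such that $\Gamma\ge c\,r_q(k)$ with probability tending to one.

*Proof.* Put $m=\lceil k^{1/(2q)}\rceil$. Divide $Q'$ into $(2m+1)^q$ equal cubes, of side $h\asymp k^{-1/(2q)}$. Keep the $m^q$ cubes whose indices in $\{1,\dots,2m+1\}^q$ are all even. They are at distance at least $h$ from each other and from the complement of $Q'$.

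On each retained cube $\mathcal C$, choose a 1-Lipschitz function $f_{\mathcal C}$ that vanishes at its center. These functions, together with zero outside $Q'$, extend to some $f\in M_{\sqrt q}$ with $|f|\le\sqrt q\,h$. Thus $(tf(x_i))_i\in K\cap[-1,1]^k$ whenever $0<t\le\min(w\delta,1)/\sqrt q$.

Since $1\le\mathbb EA_i\le2$, Jensen's inequality and (F1) give
$$\Gamma\ge\mathbb E_\xi\max_{v\in K\cap[-1,1]^k}\sum_i(\xi_iv_i-2v_i^2).$$
Choose each $f_{\mathcal C}$ to attain the maximum in
$$T=\sum_{\mathcal C}\mathbb E_\xi\max_{f_{\mathcal C}}\sum_{i\le\lceil\theta k\rceil:\ x_i\in\mathcal C}\xi_if_{\mathcal C}(x_i).$$
All other signs are independent of this choice and contribute zero in expectation. Hence
$$\Gamma\ge tT-2qt^2kh^2 .$$

The number of uniform points in a retained cube is binomial, with mean of order $\sqrt k$. Given that it equals $N\ge2$, symmetrization and (F4) show that the cube contributes at least $ch\,r_q(N)$ to $T$ in expectation. For large $k$, therefore,
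$$\mathbb ET\ge c\,m^qh\,r_q(\sqrt k)\ge c\,r_q(k).$$
Moving one point changes $T$ by a bounded amount, so (F2) gives $\operatorname{Var}T\le Ck=o(r_q(k)^2)$. Finally, $kh^2\le Cr_q(k)$. A sufficiently small fixed $t$ proves the claim. ∎

*Proof of Theorem 3.* Sufficiency is Theorem 2. If the condition fails, there are a ball $B$ with center $x_0$ and a constant $a>0$ such that the events $\mathcal E_k=\{N_k(B)\le a\,r_q(k)\}$ have probability bounded away from zero along a subsequence.

Take $\mu(x)=(\tau-|x-x_0|)_+$, with $\tau>0$ smaller than the radius of $B$. Then $\lambda^\star=1$, and the joint law of the design, $\ell$ and $\Delta$ does not depend on $\tau$. For every $\phi$,
$$d(\phi)-d(\mu)\le\ell(w\phi)+Rw\tau\sum_{x_i\in B}A_i . \tag{11}$$
By (1) and Chebyshev's inequality, the last term is at most $2Rw\tau a\,r_q(k)$ on $\mathcal E_k$, outside an event of probability $o(1)$.

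If $q=1$, take $\phi=0$ and $\tau$ small. Lemma 1, applied conditionally on the design, gives
$$\mathbb P(\hat\lambda=0)\ge\tfrac34(1-\beta)\,\mathbb P(\mathcal E_k)-o(1).$$

If $q\ge2$, apply Lemmas 3 and 5 to the set $\{(w\phi(x_i))_i:\phi\in M_\delta\}$. With probability tending to one, some $\phi\in M_\delta$ has $\ell(w\phi)\le-c\,r_q(k)$, where $c$ does not depend on $\tau$. Also $\Delta=O_p(\sqrt k)=o_p(r_q(k))$. Choose $\tau$ with $2Rw\tau a\le c/2$. Then (11) gives
$$\mathbb P(\hat\lambda\le\delta)\ge\mathbb P(\mathcal E_k)-o(1).$$
Both assertions follow. ∎

## 6 ILLUSTRATION

The quantities in Theorem 1 can be evaluated explicitly. We do so for a uniform design and a smooth mean with a single steepest point.

**Theorem 4** Let Assumptions 1 and 3 hold with $\theta=1$ and $Q=[0,1]^q$. Suppose that $\mu$ is three times continuously differentiable on $[0,1]^q$. Suppose also that $|\nabla\mu|$ has a unique maximizer $x_0$, which is interior, and that the Hessian of $|\nabla\mu|$ at $x_0$ is negative definite. Then, as $k\to\infty$,
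$$\mathbb E\hat\varepsilon\asymp\Big(\frac{r_q(k)}k\Big)^{2/(q+6)}=\begin{cases}k^{-1/7},&q=1,\\ \big((\log k)/k\big)^{1/8},&q=2,\\ k^{-2/(q(q+6))},&q\ge3.\end{cases}$$
The implied constants do not depend on $k$.

*Proof.* We have $\lambda^\star=|\nabla\mu(x_0)|$ and $|\nabla\mu(x)|\le\lambda^\star-c|x-x_0|^2$ on the cube.

*The noise level.* Every $v\in K\cap[-1,1]^k$ extends to a function in $M_{2w\lambda^\star}$ bounded by 1. Step 2 of the proof of Theorem 2, with $\zeta_i=A_i\xi_i$, gives $\Lambda\le Cr_q(k)$ for every design.

For the reverse bound, take a closed cube $Q'$ not containing $x_0$, and put $\delta=\lambda^\star-\max_{Q'}|\nabla\mu|>0$. If $f\in M_\delta$ vanishes outside $Q'$, then $\mu+f\in M_{\lambda^\star}$. For $q\ge2$, Lemma 5 gives $\Lambda\ge cr_q(k)$ with probability tending to one. For $q=1$ this holds by definition.

*The signal from above.* Let $\eta_k=(r_q(k)/k)^{2/(q+6)}$, and take $\varepsilon=a\eta_k$ with $a>0$ fixed. Put
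$$\Phi(x,y)=\mu(x)-\mu(y)-(\lambda^\star-\varepsilon)|x-y|.$$
Integrating the gradient bound along the segment from $y$ to $x$ gives
$$\Phi(x,y)\le|x-y|\big(\varepsilon-c|x-x_0|^2-c|y-x_0|^2\big).$$
So $\Phi(x,y)>0$ only if both points lie within $C\sqrt\varepsilon$ of $x_0$, and then $\Phi(x,y)\le C\varepsilon^{3/2}$. By Lemma 2, $S(\varepsilon)$ is at most $C\varepsilon^3$ times the number of design points in that neighborhood.

*The signal from below.* Let $\nu=\nabla\mu(x_0)/\lambda^\star$, and let $b>0$ be a small constant. Take a box centered at $x_0$, with length $3b\sqrt\varepsilon$ along $\nu$ and other sides between $b\sqrt\varepsilon$ and $2b\sqrt\varepsilon$. Choose those sides so that the box is tiled by tubes parallel to $\nu$ whose transverse sides equal $b^2\varepsilon$. When $q=1$ there is a single tube.

The directional derivative $\partial_\nu\mu$ has an interior maximum at $x_0$. On the box, therefore,
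$$\partial_\nu\mu\ge\lambda^\star-Cb^2\varepsilon,\qquad|\nabla\mu-\lambda^\star\nu|\le Cb\sqrt\varepsilon .$$
Let $x$ and $y$ lie in the last and first thirds of one tube. Then $x-y=l\nu+z$, with $z\perp\nu$, $l\ge b\sqrt\varepsilon$ and $|z|\le\sqrt q\,b\sqrt\varepsilon\,l$. It follows that
$$\mu(x)-\mu(y)\ge l(\lambda^\star-Cb^2\varepsilon),\qquad|x-y|\le l(1+qb^2\varepsilon).$$
For $b$ small enough, $\Phi(x,y)\ge b\varepsilon^{3/2}/2$. Each such pair of design points then contributes at least $c\varepsilon^3$ to the sum that defines $S(\varepsilon)$, whichever $\phi\in M_{\lambda^\star-\varepsilon}$ is used.

There are of order $\varepsilon^{-(q-1)/2}$ tubes. Each end third has expected count of order $k\varepsilon^{q-1/2}$, which grows at least like $k^{6/(q+6)}$. By Chernoff's bound, all these counts, and the count in the neighborhood above, lie within a factor two of their means, except with probability smaller than any power of $1/k$. We can then form at least $ck\varepsilon^{q/2}$ disjoint pairs.

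*Conclusion.* Outside this exceptional event, for large $k$,
$$S(a\eta_k)\asymp k(a\eta_k)^{3+q/2}=a^{3+q/2}r_q(k),$$
with constants independent of $a$. Taking $a$ large gives $\varepsilon_k\le C\eta_k$ outside the exceptional event, and $\varepsilon_k\le\lambda^\star$ always. Taking $a$ small gives $\varepsilon_k\ge c\eta_k$ with probability tending to one. Apply Theorem 1 conditionally on the design and take expectations. ∎
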